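# Policy Evaluation from Human Preferences: Optimal Rates and the Price of Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) from human feedback asks for the value of a policy when rewards are seen only through comparisons. Li, Ji, Chen and Wang (2024) bound the error due to $n$ comparisons by $n^{-s/(2+2s)}$, where $s$ is the smoothness of the reward divided by its dimension. We determine the optimal exponent under their coverage condition. If the $n$ labelled items are part of a pool of $N\ge n$ items, the feedback error is

$$n^{-\min\{1/2,\;4s/(1+4s)\}}+N^{-\min\{1/2,\;s\}}$$

up to logarithms, and neither exponent can be improved. With numerical rewards the first term would be $n^{-1/2}$, so preferences carry a polynomial price when $s<1/4$ and the pool is large. With $m$ comparisons per item, the price disappears exactly when $s\ge1/(2m+2)$. We also remove the assumption that a zero-reward option appears in every comparison.

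## 1 Introduction

In reinforcement learning from human feedback (RLHF), a policy must often be evaluated from transitions of another policy and from comparisons supplied by raters. The comparisons are the expensive part. Items that could be shown to raters are cheap, since they come from a replay buffer or a pretrained model.

Li et al. (2024) fit the reward by neural maximum likelihood and then run fitted Q-evaluation (FQE). With $K$ transitions and $n=K_{HF}$ comparisons at each of $H$ steps, their main theorem states the error bound

$$\tilde O\Big(H\kappa_1\big(K^{-\frac{\alpha}{2\alpha+d}}+\sqrt{D/K}\big)+H(\kappa_1+\kappa_2)\,n^{-\frac{s}{2+2s}}\Big).\tag{1}$$

The dynamics are $\alpha$-smooth on a $d$-dimensional manifold in $\mathbb R^D$. The reward is a $\tilde\alpha$-smooth function of $\tilde d$ features, and $s=\tilde\alpha/\tilde d$. The coefficients $\kappa_1,\kappa_2$ measure distribution shift.

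A policy value is a single number, so it may be easier to estimate than the reward function. Exploiting this is difficult for two reasons. First, the reward is a nonlinear function of the choice probabilities, so reweighting the labels leaves a bias. Second, the usual bias corrections need regular densities, whereas here the sampling distribution is arbitrary and the density ratio is only square integrable.

**Our results.**

- We improve both exponents in (1) and remove the factor $H$ and the coefficient $\kappa_1$ from its feedback term (Theorem 4.4).
- We prove matching lower bounds for the feedback terms, including their dependence on coverage (Theorem 4.5). These separate preferences from numerical rewards. They also show that (1) needs a correction when the features are unknown.
- We find how many comparisons per item give the root-$n$ rate, and extend the results to Bradley–Terry comparisons without a reference option (Theorem 4.6).

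The table gives the number of comparisons needed for accuracy $\epsilon$, at fixed horizon and coverage and up to logarithms.

| Method | Comparisons |
|---|---|
| Bound (1) | $\epsilon^{-2-2/s}$ |
| Plug-in bound from a rate-optimal reward fit | $\epsilon^{-2-1/s}$ |
| This paper, no unlabelled items | $\epsilon^{-\max\{2,\,1/s\}}$ |
| This paper, large pool | $\epsilon^{-\max\{2,\,1+1/(4s)\}}$ |
| This paper, large pool, $m\ge\frac1{2s}-1$ | $\epsilon^{-2}$ |

### 1.1 Related Work

**Evaluation from preferences.** Luo et al. (2025) bound the regret of deep reward models. Zhang et al. (2025) and Frauen et al. (2026) give debiased estimators of preference scores for a finite collection of language models. These first-order corrections need sufficiently accurate nuisance estimates. We cover every smoothness level and assume no regularity of the sampling distribution.

**Off-policy evaluation.** For observed rewards and densities bounded above and below, Wang, Qi and Wong (2024) obtain the root-$K$ rate for sieve FQE when $\alpha>d$, or when $\alpha>d/2$ and the density ratios are also smooth. Our first two stages use balancing weights (Kallus, 2018; Hirshberg and Wager, 2021). Li and Jiang (2026) apply such weights recursively in time. We stabilize the recursion with a step modelled on filtering in robust statistics (Diakonikolas et al., 2016).

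**Nonlinear functionals.** The exponent $4s/(1+4s)$ is classical for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Cubic corrections are due to Kerkyacharian and Picard (1996), and Robins et al. (2008) developed the general higher-order theory. We use these ideas, together with the standard moment-matching method for lower bounds. What is new is their extension to arbitrary designs, square-integrable weights and choice data with random opponents. The obstruction caused by rough designs goes back to Robins and Ritov (1997).

**Notation.** We write $\nu(g)=\int g\,d\nu$ and $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu(g)|$. The total variation norm is $\|\nu\|_1$, and $g_+=g\vee0$. Constants in $\lesssim$ depend only on the manifold and on the parameters $\alpha,\beta,b,L,m$ introduced below. We take $K,n\ge3$.

## 2 Preliminaries

### 2.1 Markov Decision Process

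Let $\mathcal X$ be the state-action space. The kernel $P_h(x,\cdot)$ makes one transition and then draws an action from the target policy $\pi$. The initial law $q_1$ is known, and $q_{h+1}=q_hP_h$. Rewards $r_h$ take values in $[0,1]$. We wish to estimate $v^\pi=\sum_{h=1}^Hq_h(r_h)$.

### 2.2 Hölder Functions

The space $\mathcal X$ is a known compact smooth manifold of dimension $d$. Let $\mathcal H$ be the unit ball of $\alpha$-Hölder functions in a fixed finite atlas. It is convex, symmetric and compact in the supremum norm, and it contains the constant $1$. For a Borel map $\psi_h:\mathcal X\to[0,1]^b$, put

$$\mathcal R_h=\{f\circ\psi_h:\|f\|_{C^\beta}\le L\},\qquad s=\beta/b .$$

The supremum-norm $\epsilon$-entropies of $\mathcal H$ and $\mathcal R_h$ are $O(\epsilon^{-d/\alpha})$ and $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1959). Our exponents are

$$\bar s=s\wedge\tfrac12,\qquad a=\bar s\wedge\tfrac\alpha d,\qquad\gamma_1=\tfrac12\wedge\tfrac{4s}{1+4s},\qquad\gamma_m=\tfrac12\wedge(m+1)s\quad(m\ge2).$$

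### 2.3 Coverage

Transitions are sampled from $\mu_h$ and items from $\eta_h$. Both laws are unknown. Set

$$\chi_h=\int\Big(\frac{dq_h}{d\mu_h}\Big)^2d\mu_h,\qquad\tilde\chi_h=\int\Big(\frac{dq_h}{d\eta_h}\Big)^2d\eta_h .$$

Li et al. use the restricted quantity $\sup_{f\in\mathcal Q}q_h(f)^2/\mu_h(f^2)$, where $\mathcal Q\supseteq\mathcal H$. This ratio is invariant under scaling of $f$, and smooth functions are dense in $L^2(q_h+\mu_h)$. The supremum therefore equals $\chi_h$. Thus the coefficients in (1) are $\kappa_1=\sum_h\sqrt{\chi_h}$ and $\kappa_2=\sum_h\sqrt{\tilde\chi_h}$.

## 3 Preference-Based Evaluation with Higher-Order Corrections

The data are independent across steps. At step $h$ we have:

- $K$ i.i.d. pairs $(x_{h,i},x'_{h,i})$, with $x_{h,i}\sim\mu_h$ and $x'_{h,i}\sim P_h(x_{h,i},\cdot)$. The learner draws the next action itself.
- A pool of $N\ge n$ i.i.d. items from $\eta_h$, of which the first $n$ are labelled. Each labelled item is compared $m$ times, each time with an independent opponent from a law $\eta'_h$.

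**Assumption 3.1 (Choice model).** There is an anchor $x^f$ with $r_h(x^f)=0$. Shown an item $x$, an opponent $x'$ and the anchor, the rater picks them with probabilities proportional to $e^{r_h(x)}$, $e^{r_h(x')}$ and $1$, independently across comparisons.

The model of Li et al. is the case $m=1$, $\eta'_h=\eta_h$, $N=n$. The pool may share points with the transitions of the same step. In particular, if $\eta_h=\mu_h$, their data already supply a pool of size $N=n+K$.

Given the item $x$, the anchor and the item are chosen with probabilities

$$p_0(x)=\int\frac{d\eta'_h(x')}{1+e^{r_h(x)}+e^{r_h(x')}},\qquad p_1(x)=e^{r_h(x)}p_0(x).$$

Both lie in $[1/7,1]$. Both are functions of $r_h(x)$ whose derivatives of every order are bounded independently of $\eta'_h$. Moreover,

$$r_h=\log p_1-\log p_0.\tag{2}$$

The algorithm uses the following objects. Put $\epsilon_0=0$ and $\epsilon_h=C_0(\chi_h/K)^a\log K$, with $C_0$ a large constant. A known upper bound may replace $\chi_h$ throughout. Let $\mathcal W_h$ be the set of measures $\sum_i\nu_i\delta_{x_{h,i}}$ with

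$$\nu_i\ge0,\qquad\sum_i\nu_i\le4,\qquad\sum_i\nu_i^2\le24\chi_h/K.$$

For weights $w$ on the pool, put $\chi(w)=1\vee N\sum_iw_i^2$. Finally, let

$$\mathcal E(\chi)=(\chi/n)^{\gamma_m}\log n+(\chi/N)^{\bar s}\log N.$$

**Algorithm 1.** Set $\hat q_1=q_1$. For $h=1,\dots,H$:

1. *Propagate* (if $h<H$). Let $\omega_h$ be the projection of the constant $1$, in $L^2(\hat q_h)$, onto
$$\mathcal C_h=\big\{\omega\ge0:\ \exists\nu\in\mathcal W_h\ \ \forall g\in\mathcal H,\ \ \hat q_h(\omega g_+)\le\nu(g_+)+2\epsilon_{h-1}+2\epsilon_h\big\}.$$
Choose $\hat\nu_h\in\mathcal W_h$ to minimize $\|\nu-\omega_h\hat q_h\|_{\mathcal H}$. Set $\hat q_{h+1}=\sum_i\hat\nu_{h,i}\delta_{x'_{h,i}}$.
2. *Balance.* Shuffle the pool uniformly at random. Among nonnegative measures $w$ on it of mass at most $1$, choose $\hat w_h$ to minimize $\|w-\hat q_h\|_{\mathcal R_h}+\mathcal E(\chi(w))$.
3. *Correct.* Estimate $\hat w_h(\log p_1)$ and $\hat w_h(\log p_0)$ by Theorem 4.3, and let $\hat v_h$ be the difference.

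Output $\hat v=\sum_h\hat v_h$. In Step 3, $\log$ stands for a smooth compactly supported function that agrees with it on $[1/7,1]$.

## 4 Main Results

**Assumption 4.1 (Bellman completeness).** $P_hf\in L\mathcal H$ for every Borel $f$ with $|f|\le1$.

Li et al. impose this condition on a network class that grows with $K$. If it holds for networks of all sizes, then Assumption 4.1 follows. Indeed, networks are dense in $C(\mathcal X)$ and $L\mathcal H$ is closed under pointwise limits.

**Assumption 4.2 (Reward).** $r_h=f_h\circ\psi_h$, where $\psi_h$ is known, $0\le f_h\le1$ and $\|f_h\|_{C^\beta}\le L$.

Li et al. assume that $f_h$ and a $\tilde d$-dimensional $\psi_h$ are both $\tilde\alpha$-Hölder. We cover both readings of their assumption.

- **Known features.** Take $s=\tilde\alpha/\tilde d$.
- **Unknown features.** The reward is then Hölder on $\mathcal X$ with exponent $\tilde\alpha(\tilde\alpha\wedge1)$. Cut $\mathcal X$ into finitely many pieces, each compactly contained in a chart, and map them to separate subcubes of $[0,1]^d$. With this fixed map, Assumption 4.2 holds with $s=\tilde\alpha(\tilde\alpha\wedge1)/d$.

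We begin with the estimator used in Step 3.

**Theorem 4.3 (Functionals of a choice probability).** Suppose each labelled item $x$ yields $m$ independent Bernoulli$(p(x))$ bits, where $p=g\circ\psi_h$ and $\|g\|_{C^\beta}\lesssim1$. Let $w$ be a measure of mass at most $1$ on the shuffled pool, chosen without using the labels or their positions. There are an integer $M\ge\beta$ and an estimator $\hat T_w(\phi)$, linear in $\phi\in C^M(\mathbb R)$, such that, conditionally on the pool and $w$,

$$\mathbb E\big|\hat T_w(\phi)-w(\phi\circ p)\big|\lesssim\|\phi\|_{C^M}\,\mathcal E(\chi(w)).$$

*Proof.* See Appendix A.

**Theorem 4.4 (Main theorem).** Under Assumptions 3.1, 4.1 and 4.2, Algorithm 1 satisfies

$$\mathbb E|\hat v-v^\pi|\lesssim H\sum_{h<H}\Big(\frac{\chi_h}{K}\Big)^{a}\log K+\sum_{h\le H}\Big[\Big(\frac{\tilde\chi_h}{n}\Big)^{\gamma_m}\log n+\Big(\frac{\tilde\chi_h}{N}\Big)^{\bar s}\log N\Big].$$

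*Proof.* See Appendix B.

For the lower bounds, take $H=1$ and a single action, so that transitions carry no information. The reward ranges over either of two classes. One is the known-feature class, for a map $\psi$ whose image contains an open cube. The other is the unknown-feature class. Let $\mathfrak R$ be the minimax expected absolute error over these rewards and all $(q_1,\eta_1)$ with $\tilde\chi_1\le\chi$.

**Theorem 4.5 (Lower bounds).** Put $\tau=2(m+1)s$.

(a) Suppose that $m=1$ and $\eta'_1=\eta_1$, or that $m$ is arbitrary and $\eta'_1$ is a suitable point mass. For $1\le\chi\le n$, even if $\eta_1$ is known,
$$\mathfrak R\gtrsim(\chi/n)^{\min\{1/2,\;\tau/(1+\tau)\}}.$$

(b) Suppose $\eta'_1=\eta_1$. For every $\varepsilon>0$ and $2\le\chi\le N$, we have $\mathfrak R\ge c_\varepsilon(\chi/N)^{s+\varepsilon}$.

*Proof.* See Appendix C.

For $m=1$ the exponent in (a) is $\gamma_1$. When $s\ge1/2$, part (a) also dominates $(\chi/N)^{\bar s}$. Both feedback exponents in Theorem 4.4 are therefore optimal.

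Without an anchor, rewards are identified only up to a constant. We then estimate $\bar v^\pi=\sum_h(q_h-\eta_h)(r_h)$, which determines all differences between policy values.

**Theorem 4.6 (No anchor).** Replace Assumption 3.1 by $\eta'_h=\eta_h$ and $\mathbb P(x\succ x')=\sigma(r_h(x)-r_h(x'))$, where $\sigma$ is the logistic function. Some estimator of $\bar v^\pi$ satisfies the bound of Theorem 4.4. For $m=1$ and $\chi\ge2$, both bounds of Theorem 4.5 also hold.

*Proof.* See Appendix D.

**(I) Comparison with (1).** The proof of (1) treats $r_h$ as $\alpha$-Hölder on $\mathcal X$. For such rewards we may take $s\ge\alpha/d$. With $m=1$ and $N=n$, Theorem 4.4 then gives

$$\tilde O\big(H\kappa_1K^{-\min\{1/2,\alpha/d\}}+\kappa_2\,n^{-\min\{1/2,s\}}\big).$$

Both exponents strictly exceed those in (1). If $\eta_h=\mu_h$, the pool term is absorbed by $H\kappa_1K^{-a}$. The exponent of $n$ then rises to $\gamma_1$ with no additional data.

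**(II) The price of preferences.** Suppose a label were a $[0,1]$-valued variable with mean $r_h(x)$. A weighted average in Step 3 would have error $O(\sqrt{\chi(w)/n})$, so Theorem 4.4 would hold with $\gamma_m$ replaced by $1/2$ for every $s$. For $s<1/4$, Theorem 4.5(a) rules this out for single comparisons, however large the pool. With a large pool and arbitrary opponent laws, $m$ comparisons per item give the exponent $1/2$ if and only if $s\ge1/(2m+2)$.

**(III) Unknown features.** Let $\tilde\alpha\ge1$ and $N=n$. The optimal exponent under unknown features is $\min\{1/2,\tilde\alpha/d\}$, whatever $\tilde d$ is. It is better than the exponent in (1) when $d<2\tilde\alpha+2\tilde d$. When $d>2\tilde\alpha+2\tilde d$, Theorem 4.5(b) shows that no estimator satisfies (1). The gap in its proof is that $\psi_h$, a function of $d$ variables, is approximated at the cost of a function of $\tilde d$ variables.

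**(IV) Scope.** Our estimator differs from neural FQE. It uses the manifold, the smoothness parameters and upper bounds on $\chi_h$, and we make no claim about its running time. The lower bounds concern the feedback terms at a fixed horizon.

## 5 Proof Sketch

**Proof outline for Theorem 4.3.** We approximate $p$ by local polynomials at three resolutions. A third-order expansion of $\phi$ then has bias $k^{-2s}$ and variance $1/n+k/n^2$, where $k$ is the finest resolution. Balancing these gives $\gamma_1$. Under an arbitrary design, local polynomials behave well only at points of small leverage. Such points carry most of the mass, so we treat them first and repeat on the remainder.

**Proof outline for Theorem 4.4.** Matching moments step by step could multiply the error by a constant at every step. The projection in Step 1 removes no more correct mass than incorrect mass, so the errors only add. Step 2 transfers the estimated occupancy to the pool.

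**Proof outline for Theorem 4.5.** We construct two priors under which a single comparison has exactly the same law. Information then comes only from comparisons that share a point, and such collisions are rare.

## 6 Conclusion

The feedback error in nonparametric OPE has two sources. Irregular sampling costs $N^{-s}$, which unlabelled items can reduce. The nonlinearity of the choice model costs $n^{-4s/(1+4s)}$, which they cannot. The exact exponent for $m\ge2$ below the root-$n$ threshold remains open, as does the optimal dependence on the horizon.

## Appendix A: Proof of Theorem 4.3

Condition on the shuffled pool and on $w$, and identify the pool with $\{1,\dots,N\}$. Normalize $\|\phi\|_{C^M}\le1$, where

$$M=m+2+\lceil1/\bar s\rceil+\lceil\beta\rceil.$$

We may assume $n\ge M$, since otherwise the zero estimator suffices.

Imagine that every item $i$ has bits $B_i^{(1)},\dots,B_i^{(m)}$, which are observed only if $i$ is labelled. Put $y_0=1$ and $y_l(i)=B_i^{(1)}\cdots B_i^{(l)}$, so that $\mathbb Ey_l=p^l$.

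The labelled positions form a uniform sample without replacement, independent of $B$. From them we generate i.i.d. uniform indices $I_1,\dots,I_n$ as follows. If $c$ distinct indices have appeared, repeat a uniformly chosen one with probability $c/N$. Otherwise take the next labelled position.

Form $M$ disjoint batches of size $n_0=\lfloor n/M\rfloor$. For a batch $S$, define the observable vector

$$\hat y_l(i)=y_l(i)\,\frac N{n_0}\,\#\{t\in S:I_t=i\}.$$

Given $B$, these vectors have mean $y_l$ and are independent across batches.

**Lemma A.1.** Let $\lambda$ be a measure on the pool with mass at most $1$ and $\lambda_i\le W/N$, where $1\le W\le n$. Put $n'=n/W$ and $N'=N/W$. There are a set $G\subseteq\operatorname{supp}\lambda$ with $\lambda(G^c)\le1/4$, determined by $\lambda$ and the pool, and an estimator $\hat\Theta$, linear in $\phi$, such that

$$\mathbb E\Big|\hat\Theta-\int_G\phi(p)\,d\lambda\Big|\lesssim n'^{-\gamma_m}+N'^{-\bar s}.$$

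*Proof.* We work on $\operatorname{supp}\lambda$, and $\|\cdot\|$ denotes the $L^2(\lambda)$ norm. Since $\lambda_i\le1/N'$, every fixed vector $F$ satisfies

$$\operatorname{Var}\Big(\int F\hat y_l\,d\lambda\,\Big|\,B\Big)\lesssim\frac{\|F\|^2}{n'},\qquad\operatorname{Var}\Big(\int Fy_l\,d\lambda\Big)\le\frac{\|F\|^2}{N'}.\tag{3}$$

**Step (i): projections.** Put $k_0=\sqrt{n'}$. If $m=1$, set

$$k_3=n'^{2/(1+4\bar s)}\wedge\sqrt{N'},\qquad k_1=k_3\wedge n',\qquad k_2=\sqrt{k_1k_3}.$$

If $m\ge2$, set $k_1=k_2=k_3=n'\wedge\sqrt{N'}$. In both cases $1\le k_0\le k_1\le k_2\le k_3\le k_1^2$.

For each such $k$, divide $[0,1]^b$ into $\lfloor k^{1/b}\rfloor^b$ equal cubes. Their preimages under $\psi_h$ partition the pool into cells. Let $c_k(i)$ be the cell containing $i$.

Let $\Pi_k$ be the orthogonal projection in $L^2(\lambda)$ onto functions that are, on each cell, polynomials in $\psi_h$ of degree less than $\beta$. Let $J$ be the dimension of this polynomial space. The kernel of $\Pi_k$ with respect to $\lambda$ vanishes across cells. It satisfies

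$$\int\Pi_k(i,\cdot)^2\,d\lambda=\Pi_k(i,i),\qquad\sum_{i\in c}\Pi_k(i,i)\lambda_i\le J\quad\text{for each cell }c.$$

Let $G$ consist of the points $i$ such that, for all four values of $k$,

$$\Pi_k(i,i)\le32Jk,\qquad\Pi_k(i,i)\,\lambda(c_k(i))\le32J.$$

The two left sides have $\lambda$-integrals at most $Jk$ and $J$. Markov's inequality gives $\lambda(G^c)\le8/32$.

On $G$, Cauchy–Schwarz gives $|\Pi_kF|\le\sqrt{32J}\,\|F\|_\infty$. Apply this to $p$ minus its piecewise Taylor polynomial, and apply (3) to the kernel. We obtain, pointwise on $G$,

$$|\Pi_kp-p|\lesssim k^{-\bar s},\qquad\mathbb E|\Pi_k(y_1-p)|^2\lesssim\frac k{N'},\qquad\mathbb E\big[|\Pi_k(\hat y_1-y_1)|^2\,\big|\,B\big]\lesssim\frac k{n'}.\tag{4}$$

**Step (ii): the estimator.** For $m=1$, define

$$\begin{aligned}\Psi_\phi(y;u,v,t)={}&\phi(u)+\phi'(u)(y_1-u)+\tfrac12\phi''(u)\big[2(y_1-u)(t-u)-(t-u)^2\big]\\&+\tfrac16\phi'''(u)\big[3(y_1-u)(v-u)^2-2(v-u)^3\big].\end{aligned}$$

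For $m\ge2$, define

$$\Psi_\phi(y;u,v,t)=\sum_{j=0}^m\frac{\phi^{(j)}(u)}{j!}\sum_{l=0}^j\binom jl y_l(-u)^{j-l}.$$

Write $Z=(\Pi_{k_1}y_1,\Pi_{k_2}y_1,\Pi_{k_3}y_1)$, $\bar Z=\mathbb EZ$ and $\bar y=\mathbb Ey$. All of these are bounded on $G$.

Use one batch to compute $\Pi_{k_0}\hat y_1$, and clip it to $[0,1]$ to get a pilot $\tilde p$. At point $i$, let $\tilde\phi$ be the Taylor polynomial of $\phi$ at $\tilde p(i)$ of degree $M-1$.

Then $\Psi_{\tilde\phi}(y;Z)$ is a sum of boundedly many monomials with bounded coefficients. Each monomial has at most $M-1$ factors, of the form $y_l$ or $\Pi_{k_j}y_1$. In each monomial, replace $y$ by $\hat y$, using a different one of the remaining batches for each factor. Let $\hat\Theta$ be the $\lambda$-integral of the result over $G$.

We now compare, in order,

$$\int_G\phi(p)\,d\lambda,\quad\int_G\Psi_\phi(\bar y;\bar Z)\,d\lambda,\quad\int_G\Psi_\phi(y;Z)\,d\lambda,\quad\int_G\Psi_{\tilde\phi}(y;Z)\,d\lambda,\quad\hat\Theta.$$

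**Step (iii): approximation.** Write $\bar Z=(u,v,t)$. For $m=1$, Taylor's theorem and the identity $x^3-3xz^2+2z^3=(x-z)^2(x+2z)$ give

$$\phi(p)-\Psi_\phi(\bar y;\bar Z)=\tfrac12\phi''(u)(p-t)^2+\tfrac16\phi'''(u)(p-v)^2(p+2v-3u)+O(|p-u|^4).$$

By (4), on $G$ this is at most a constant times

$$k_3^{-2\bar s}+k_2^{-2\bar s}k_1^{-\bar s}+k_1^{-4\bar s}\le3k_3^{-2\bar s}.$$

For $m\ge2$, $\Psi_\phi(\bar y;\bar Z)$ is the Taylor polynomial of degree $m$ at $u$, and the error is $O(k_1^{-(m+1)\bar s})$. In both cases the error is $O(n'^{-\gamma_m}+N'^{-\bar s})$.

**Step (iv): label noise.** We can write $\Psi_\phi(y;Z)=\sum_{l=0}^my_lA_l(Z)$, where each $A_l$ has two bounded derivatives on bounded sets. Put $e_l=y_l-\bar y_l$ and $\xi=Z-\bar Z$. On $G$,

$$y_lA_l(Z)-\bar y_lA_l(\bar Z)=e_lA_l(\bar Z)+\bar y_l\nabla A_l(\bar Z)\cdot\xi+e_l\nabla A_l(\bar Z)\cdot\xi+O(|\xi|^2).$$

The integrals of the first two terms are centred. They have standard deviation $O(N'^{-1/2})$, by (3) and because each $\Pi_k$ is a self-adjoint contraction. The last term has expectation $O(k_3/N')$ by (4).

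The third term integrates to a sum of forms $\sum_{i,j}D_{ij}e_l(i)e_1(j)$, with $|D_{ij}|\lesssim\lambda_i\lambda_j|\Pi_k(i,j)|$. The diagonal contributes at most $\sum_i|D_{ii}|\lesssim k_3/N'$. By independence across items, the off-diagonal part has second moment at most $2\sum_{i,j}D_{ij}^2\lesssim k_3/N'^2$.

Since $k_3\le\sqrt{N'}$, the total error in this step is $O(N'^{-1/2})$.

**Step (v): the pilot.** Put $U=\Pi_{k_1}y_1$ and $M'=M-m-2$, so that $M'\ge1/\bar s\ge2$. The function $\Psi_\phi$ involves derivatives of $\phi$ of order at most $m+2$. Hence, on $G$,

$$|\Psi_{\tilde\phi}(y;Z)-\Psi_\phi(y;Z)|\lesssim|U-\tilde p|^{M'}.$$

By (4), $|U-\tilde p|\le Ck_0^{-\bar s}+\zeta$ for a variable $\zeta$ with $\mathbb E\zeta^2\lesssim k_1/N'+k_0/n'\lesssim n'^{-1/2}$. Since $|U-\tilde p|$ is also bounded,

$$\mathbb E|U-\tilde p|^{M'}\lesssim k_0^{-\bar sM'}+\mathbb E\zeta^2\lesssim n'^{-1/2}.$$

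**Step (vi): sampling noise.** Condition on $B$ and the pilot batch. Consider a monomial $c\,g_1\cdots g_r$. Order its factors by increasing resolution, treating $y_l$ as having infinite resolution and the identity as its projection. Only the last factor can be of this kind. With $\hat g_j$ denoting the estimated factors,

$$\int_Gc\Big(\prod_j\hat g_j-\prod_jg_j\Big)d\lambda=\sum_j\int F_j(\hat g_j-g_j)\,d\lambda,\qquad F_j=\mathbf 1_G\,c\prod_{i<j}\hat g_i\prod_{i>j}g_i.$$

The vector $F_j$ is independent of the batch used in $\hat g_j$. Move the projection in $\hat g_j$ onto $F_j$, and apply (3) and (4). The $j$th term has second moment at most

$$\frac C{n'}\mathbb E\|F_j\|^2\lesssim\frac1{n'}\prod_{i<j}\Big(1+\frac{k(g_i)}{n'}\Big),$$

where $k(g_i)$ is the resolution of $g_i$.

Factors of resolution $k_1\le n'$ contribute constants. For $m\ge2$ there are no others in this product. For $m=1$, inspection of $\Psi$ shows that the product contains in addition at most one factor of resolution $k_3$, or at most two of resolution $k_2$. Since $k_2^2\le n'k_3$, the second moment is $O(1/n'+k_3/n'^2)$. In both cases it is $O(n'^{-2\gamma_m})$.

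Adding the bounds of Steps (iii)–(vi) proves the lemma. ∎

**Completing the proof.** Put $\chi=\chi(w)$, and let $R_0$ be the whole pool. Suppose $w(R_j)\le2^{-j}$ and $W_j:=4^{j+1}\chi\le n$. Apply Lemma A.1, with $W=W_j$, to $2^jw$ restricted to

$$R_j\cap\{i:Nw_i\le2^{j+2}\chi\}.$$

This gives $G_j$ and $\hat\Theta_j$. Set $R_{j+1}=R_j\setminus G_j$. By Markov's inequality, the restriction discards $w$-mass at most $2^{-j}/4$. The lemma discards at most another $2^{-j}/4$. Hence $w(R_{j+1})\le2^{-j-1}$.

Stop at the first $j$ with $W_j>n$. The remaining mass is at most $1\wedge2\sqrt{\chi/n}$. Set $\hat T_w(\phi)=\sum_j2^{-j}\hat\Theta_j$. There are $O(\log n)$ terms, and the $j$th has expected error at most a constant times

$$2^{-j}\big[(4^j\chi/n)^{\gamma_m}+(4^j\chi/N)^{\bar s}\big]\le(\chi/n)^{\gamma_m}+(\chi/N)^{\bar s}.$$

Summing over $j$ proves the theorem. ∎

## Appendix B: Proof of Theorem 4.4

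**Lemma B.1.** $\mathbb E\|\hat q_h-q_h\|_{\mathcal R_h}\lesssim\sum_{t<h}\epsilon_t$.

*Proof.* Each $\hat q_h$ has mass at most $4$, so we may assume $\sum_{t<h}\epsilon_t\le1$. Let $\mathcal G_t=\mathcal H\cup\{g_+:g\in\mathcal H\}\cup\mathcal R_t$. This class has entropy $O(\epsilon^{-1/a})$.

**Step (i): concentration.** For $t<h$, put

$$T=\sqrt{\chi_tK/\log K},\qquad\nu^*_{t,i}=\frac1K\Big(\frac{dq_t}{d\mu_t}(x_{t,i})\wedge T\Big).$$

The truncation bias is $O(\chi_t/T)$. By Lemma E.1 and Bousquet's inequality, with probability at least $1-1/K$,

$$\|\nu_t^*-q_t\|_{\mathcal G_t}\le\epsilon_t.\tag{5}$$

The variables $(\nu^*_{t,i})^2$ are bounded by $\chi_t/(K\log K)$, and their sum has mean at most $\chi_t/K$. By Chernoff's bound the sum is at most $6\chi_t/K$ with probability at least $1-1/K$. On these two events, $2\nu_t^*\in\mathcal W_t$.

Put $\bar q_1=q_1$ and $\bar q_t=\hat\nu_{t-1}P_{t-1}$. Let $\theta_t=d(q_t\wedge\bar q_t)/d\bar q_t$, with values in $[0,1]$. Given the earlier data and the points $x_{t-1,i}$, both $\hat\nu_{t-1}$ and $\theta_t$ are fixed, and the successors $x'_{t-1,i}$ are independent. For $2\le t\le h$, Lemma E.1 and the bounded differences inequality give

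$$\|\hat q_t-\bar q_t\|_{\mathcal G_t}\le\epsilon_{t-1},\qquad\|\theta_t\hat q_t-\theta_t\bar q_t\|_{\mathcal G_t}\le\epsilon_{t-1}\tag{6}$$

with probability at least $1-2/K$. For $t=1$, (6) is trivial.

The total failure probability is at most $4(h-1)/K\le4\sum_{t<h}\epsilon_t$. It therefore suffices to work on the intersection of these events.

**Step (ii): the projection.** Fix $t<h$, and drop this index from measures and functions. The set $\mathcal C_t$ is closed and convex. It contains every nonnegative function lying below one of its members, so $0\le\omega\le1$.

By (5) and (6), every $g\in\mathcal H$ satisfies

$$\hat q(2\theta g_+)\le2q(g_+)+2\epsilon_{t-1}\le2\nu^*(g_+)+2\epsilon_{t-1}+2\epsilon_t.$$

Thus $2\theta\in\mathcal C_t$. The variational inequality for the projection gives $\hat q[(1-\omega)(2\theta-\omega)]\le0$. Hence $2\hat q[(1-\omega)\theta]\le\hat q[1-\omega]$, which is equivalent to

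$$\hat q[(1-\omega)\theta]\le\hat q[(1-\omega)(1-\theta)].$$

Combining this with (6),

$$\hat q(|\omega-\theta|)\le\hat q[(1-\omega)\theta+\omega(1-\theta)]\le\hat q(1-\theta)\le\|(\bar q-q)_+\|_1+2\epsilon_{t-1}.\tag{7}$$

Let $\nu\in\mathcal W_t$ witness that $\omega\in\mathcal C_t$. The minimax theorem gives

$$\min_{0\le\nu'\le\nu}\ \max_{g\in\mathcal H}\{\hat q(\omega g)-\nu'(g)\}=\max_{g\in\mathcal H}\{\hat q(\omega g)-\nu(g_+)\}\le2\epsilon_{t-1}+2\epsilon_t.$$

Each such $\nu'$ lies in $\mathcal W_t$, and $\mathcal H$ is symmetric. Therefore $\|\hat\nu-\omega\hat q\|_{\mathcal H}\le2\epsilon_{t-1}+2\epsilon_t$.

**Step (iii): the recursion.** Decompose

$$\hat\nu-q=(\hat\nu-\omega\hat q)+\theta(\hat q-\bar q)+(\omega-\theta)\hat q-(q-\bar q)_+.$$

Every signed measure $\rho$ satisfies $\|\rho P_t\|_1\le\|\rho\|_1$. By Assumption 4.1, it also satisfies $\|\rho P_t\|_1\le L\|\rho\|_{\mathcal H}$. Use the second bound on the first two terms and the first bound on the last two. With (6) and (7), this gives

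$$\|\bar q_{t+1}-q_{t+1}\|_1\le\|\bar q_t-q_t\|_1+(3L+2)\epsilon_{t-1}+2L\epsilon_t.$$

Sum over $t<h$, and apply (6) at step $h$. ∎

**Proof of the theorem.** Consider the pool weights $w^*_i=N^{-1}(dq_h/d\eta_h)(x_i)$. Let $w^\circ$ be $w^*$ divided by the larger of $1$ and its mass. Since $\mathcal R_h$ contains the constant $L$, Lemma E.1 gives

$$\mathbb E\|w^\circ-q_h\|_{\mathcal R_h}\le2\,\mathbb E\|w^*-q_h\|_{\mathcal R_h}\lesssim\mathcal E(\tilde\chi_h).$$

Also $\mathbb E\chi(w^\circ)\le2\tilde\chi_h$, and $\mathcal E$ is concave. The definition of $\hat w_h$ gives

$$\|\hat w_h-q_h\|_{\mathcal R_h}+\mathcal E(\chi(\hat w_h))\le\|w^\circ-q_h\|_{\mathcal R_h}+\mathcal E(\chi(w^\circ))+2\|\hat q_h-q_h\|_{\mathcal R_h}.$$

The measure $\hat q_h$ uses only earlier steps, so Theorem 4.3 applies to $\hat w_h$. For $p$ as in that theorem, $\phi\circ p\in C\|\phi\|_{C^M}\mathcal R_h$. Together with Lemma B.1, this yields

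$$\mathbb E\big|\hat T_{\hat w_h}(\phi)-q_h(\phi\circ p)\big|\lesssim\|\phi\|_{C^M}\Big(\mathcal E(\tilde\chi_h)+\sum_{t<h}\epsilon_t\Big).\tag{8}$$

Opponents are drawn independently. Given an item, the indicators that the anchor is chosen are therefore i.i.d. Bernoulli$(p_0)$. Likewise, the indicators that the item is chosen are i.i.d. Bernoulli$(p_1)$. Apply (8) to both, use (2), and sum over $h$. ∎

## Appendix C: Proof of Theorem 4.5

We drop the step index.

**Step (i): interpolation.** There are constants $r_0\in(0,1)$ and $c>0$ with the following property. For every $k$, there are points $x_0,\dots,x_k$ such that an admissible reward can equal $r_0$ at $x_0$, vanish at the anchor, and take arbitrary values within $ck^{-s}$ of $r_0$ at $x_1,\dots,x_k$.

For known features, take a smooth plateau of small height $r_0$ that vanishes at $\psi(x^f)$. Add $k$ disjoint bumps of width of order $k^{-1/b}$ inside the plateau, avoiding $\psi(x_0)$.

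For unknown features, use the same construction in a chart for the first coordinate of $\psi$. Give the plateau height $t_0$ and the bumps height $O(k^{-\tilde\alpha/d})$. Compose with the function

$$t\mapsto c'\big(t_0^\rho+\operatorname{sgn}(t-t_0)|t-t_0|^\rho\big),\qquad\rho=\tilde\alpha\wedge1,$$

where $c'$ is a small constant.

**Step (ii): setup for part (a).** Let $q$ be uniform on $x_1,\dots,x_k$, and let $\eta=(1-1/\chi)\delta_{x_0}+q/\chi$. Then $\tilde\chi=\chi$. Put $n'=n/\chi$. In the point-mass case, take $\eta'=\delta_{x_0}$.

First take $k=1$ and $r(x_1)\in\{r_0,\,r_0+c''/\sqrt{n'}\}$. The two data laws have Kullback–Leibler divergence $O(c''^2)$. Le Cam's two-point bound gives $\mathfrak R\gtrsim n'^{-1/2}$.

Now suppose $\tau<1$. Take $k=\lceil Cn'^{2/(1+\tau)}\rceil$ and $\delta=c''k^{-s}$, with $c''$ small and then $C$ large. In particular, $k\ge Cn'$. Put $A=e^{r_0}$ and $S=1+2A$, and parametrize rewards by

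$$R(V)=\log\frac{A+(1+A)V}{1-V}.$$

We have $R(0)=r_0$ and

$$R^{(m+1)}(0)=m!\,\big[1+(-1)^m(1+1/A)^{m+1}\big]\ne0.$$

When the item and the opponent have parameters $V$ and $V'$, the anchor is chosen with probability

$$\frac{(1-V)(1-V')}{S\,(1-VV')}.\tag{9}$$

In a comparison with $x_0$ we have $V'=0$, and all three choice probabilities are affine in $V$.

Under each of two priors, we draw $V_1,\dots,V_k$ i.i.d. of size $O(\delta)$ and set $r(x_j)=R(V_j)$. Given the items and opponents, the outcomes split into independent components. Two labelled items are linked if their comparisons share one of the points $x_1,\dots,x_k$. Comparisons involving only $x_0$ carry no information and are ignored.

**Step (iii): priors for $m=1$ and $\eta'=\eta$.** Let $V=\delta^2\pm\sqrt z\,\delta$ with a fair sign, where $z\in[0,2]$. The mean of $V$ does not depend on $z$. Hence neither does the law of a single comparison with $x_0$.

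For two distinct points among $x_1,\dots,x_k$, expand (9) in a geometric series. The anchor is chosen with probability $\Gamma(z)/S$, where

$$\Gamma(z)=\sum_{j\ge0}\big(\mathbb E[V^j(1-V)]\big)^2=(1-\delta^2)^2+\delta^4\big[(1-z)^2+z^2\big]+O(\delta^6).$$

For small $\delta$ we have $\Gamma(1/2)<\Gamma(0)<\Gamma(2)$. So $\Gamma(z_*)=\Gamma(0)$ for some $z_*\in(1/2,2)$. The other two outcomes are equally likely by symmetry.

Use the priors $z=0$ and $z=z_*$. A single comparison between distinct points then has the same law under both. The means of $R(V)$ differ by $\frac12R''(0)z_*\delta^2+O(\delta^3)$.

Consider a component with $\ell\le1/\delta$ comparisons. Its likelihood ratio against $V\equiv0$ equals $1$, plus a term linear in the $V_j$, plus $O(\ell^2\delta^2)$. The linear term has prior mean $O(\ell\delta^2)$. The two mixtures therefore have squared Hellinger distance $O(\ell^4\delta^4)$. For $\ell>1/\delta$ this bound is trivial.

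A component with $\ell$ comparisons contains a spanning tree on them. The expected number of such components is thus at most

$$\binom n\ell\ell^{\ell-2}\,\frac2\chi\Big(\frac4{\chi k}\Big)^{\ell-1}\lesssim n'\Big(\frac{12n'}k\Big)^{\ell-1}.$$

The expected number of comparisons of some $x_j$, $j\ge1$, with itself is at most $n'/k$. Squared Hellinger distance is subadditive over components. Its expected total is therefore $O(\delta^4n'^2/k)$.

**Step (iv): priors for $\eta'=\delta_{x_0}$.** Let $V=i\delta$ with probability $2^{-m}\binom{m+1}i$, where $0\le i\le m+1$. Use even $i$ under one prior and odd $i$ under the other.

The difference between the two expectations of a function of $V$ is $\pm2^{-m}$ times its $(m+1)$st finite difference with step $\delta$. Hence the means of $R(V)$ differ by order $\delta^{m+1}$.

The likelihood of one labelled item is a polynomial in $V$ of degree at most $m$, so the two mixtures agree on it. For a point labelled $\ell\le1/\delta$ times, the likelihood ratio is a product of $\ell m$ affine factors $1+O(V)$. It is bounded below, and its $(m+1)$st derivative is $O(\ell^{m+1})$. The squared Hellinger distance is therefore $O((\ell\delta)^{2m+2})$, a bound that is trivial for larger $\ell$.

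The expected number of points labelled $\ell$ times is at most $k(n'/k)^\ell$. Summing over $\ell\ge2$ gives $O(\delta^{2m+2}n'^2/k)$.

**Step (v): conclusion of part (a).** In both cases the total is $O(n'^2k^{-1-\tau})$. For large $C$, the two mixtures have total variation distance at most $1/4$.

The value $k^{-1}\sum_jR(V_j)$ has prior standard deviation $O(\delta/\sqrt k)$. Since $ms<1/2$, for large $C$ this is an arbitrarily small fraction of the gap between its two means. By Chebyshev's inequality, an estimator with error a small multiple of that gap would distinguish the mixtures. Hence

$$\mathfrak R\gtrsim\delta^{m+1}\asymp n'^{-\tau/(1+\tau)}.$$

**Step (vi): part (b).** Fix an integer $J\ge s/\varepsilon$. Form a multiset of types $(\theta,e)$ containing $\binom Ji(2J)!/(J+i)$ copies of $(J+i,(-1)^i)$, for $0\le i\le J$. Summing over the multiset,

$$\sum e\,\theta^j=0\quad(1\le j\le J),\qquad\sum e=(2J)!\int_0^1t^{J-1}(1-t)^J\,dt>0.\tag{10}$$

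Divide $x_1,\dots,x_k$ into $Q$ blocks, each the size of this multiset. Assign the types by an independent uniform permutation in each block.

Let $q$ be uniform on these points. Let $\eta$ give each block mass $2/(\chi Q)$, split in proportion to $\theta$, and put the remaining mass on $x_0$. Then $dq/d\eta\le\chi$, so $\tilde\chi\le\chi$.

The two hypotheses are $r=r_0+e\delta$ and $r=r_0-e\delta$ on the blocks, with $\delta=ck^{-s}$. By (10), their values are deterministic and differ by $c_J\delta$ for some $c_J>0$.

Reveal the exact reward at each of the at most $(m+1)N$ sampled points. This can only help the estimator. Condition on which draws fall in which block, and consider a block with at most $J$ draws. The probability of any sequence of positions and rewards is proportional to a sum, over distinct members of the multiset, of products of positive powers of $\theta$ and indicators of signs.

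By inclusion–exclusion, this sum is a polynomial in the power sums $\sum\theta^j\mathbf 1\{e=\pm1\}$ with $1\le j\le J$. By (10), it is unchanged when all signs are reversed. The hypotheses are therefore indistinguishable unless some block receives more than $J$ draws.

That event has probability at most $Q\,\big(2(m+1)N/(\chi Q)\big)^{J+1}$. This is at most $1/2$ for $Q=\lceil C_J(N/\chi)^{1+1/J}\rceil$. Hence $\mathfrak R\ge c'_J(\chi/N)^{s+s/J}$. ∎

## Appendix D: Proof of Theorem 4.6

Fix $h$ and drop it from the notation.

**Step (i): the win probability.** Put $F(t)=\int\sigma(t-r(x'))\,d\eta(x')$. An item wins with probability $p=F\circ r$, which takes values in $I=[\sigma(-1),\sigma(1)]$.

The function $F$ has bounded derivatives and satisfies $\sigma(t-1)\le F(t)\le\sigma(t)$. Its first derivative is bounded below on compact sets, uniformly in $r$ and $\eta$. Hence $\phi^*=F^{-1}-\eta(r)$ extends from $I$ to a member of a fixed ball $\Phi$ of $1$-periodic $C^{M+2}$ functions. The target at this step is $q(\phi^*\circ p)$.

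**Step (ii): uniform estimates.** Let $\hat T_q$ be the estimator in (8). Let $\hat T_\eta$ be the estimator of Theorem 4.3 with uniform weights. It estimates $\eta(\phi\circ p)$ with expected error $O(\|\phi\|_{C^M}\mathcal E(1))$. Put

$$\Delta=\sup_{\phi\in\Phi}\Big(|\hat T_q(\phi)-q(\phi\circ p)|+|\hat T_\eta(\phi)-\eta(\phi\circ p)|\Big).$$

The $j$th Fourier coefficient of $\phi\in\Phi$ is $O((1+|j|)^{-M-2})$. The $j$th harmonic has $C^M$ norm $O((1+|j|)^M)$. Both estimators are finite linear combinations of values of $\phi$ and its derivatives, so we may sum over harmonics. This gives

$$\mathbb E\Delta\lesssim\mathcal E(\tilde\chi_h)+\sum_{t<h}\epsilon_t.$$

**Step (iii): inversion.** Choose $\hat\phi\in\Phi$ to minimize, to within $1/n$,

$$\sup_{u\in I}\big|\hat T_\eta\big(\sigma(\phi(u)-\phi(\cdot))\big)-u\big|+|\hat T_\eta(\phi)|.$$

Output $\hat T_q(\hat\phi)$.

All functions passed to $\hat T_\eta$ lie in a fixed multiple of $\Phi$. The population version of the criterion vanishes at $\phi^*$. Its value at $\hat\phi$ is therefore $O(\Delta')$, where $\Delta'=\Delta+1/n$.

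Let $g=\hat\phi-\phi^*$, and let $u$ maximize $g$ on $I$. Since $\sigma'$ is bounded below on compact sets,

$$c\,\big(g(u)-\eta(g\circ p)\big)\le\int\Big[\sigma\big(\hat\phi(u)-\hat\phi(p)\big)-\sigma\big(\phi^*(u)-\phi^*(p)\big)\Big]d\eta\lesssim\Delta'.$$

Also $|\eta(g\circ p)|\lesssim\Delta'$. The same argument applies at the minimum of $g$, so $\sup_I|g|\lesssim\Delta'$. The output thus has error $O(\Delta')$. Summing over $h$ proves the upper bound.

**Step (iv): lower bounds.** For part (a), take $x_0$ in Appendix C to be the point where the interpolating rewards vanish. The target becomes $(1-1/\chi)\,q(r)$, and the two-point argument is unchanged.

For the mixture argument, use $R(V)=\sigma^{-1}(\sigma(r_0)+V)$, which has $R''(0)\ne0$. Take the priors $V=0$ and $V=\pm\delta$ with a fair sign. A comparison with $x_0$ is affine in $V$. A comparison between two of $x_1,\dots,x_k$ is a fair coin by symmetry. Single comparisons thus have equal laws, and the component bounds and Step (v) of Appendix C apply unchanged.

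For part (b), (10) shows that $\eta(r)$ is the same under both hypotheses, so the same proof applies. ∎

## Appendix E: Auxiliary Lemma

**Lemma E.1.** Let $\mathcal G$ be uniformly bounded, with supremum-norm entropy $O(\epsilon^{-1/u})$ for some $0<u\le1/2$. Let $(W_i,X_i)$ be independent pairs with $W_i\ge0$, $\sum_i\mathbb EW_i\lesssim1$ and $\sum_i\mathbb EW_i^2\le\rho^2$. Then

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\big(W_ig(X_i)-\mathbb E[W_ig(X_i)]\big)\Big|\lesssim\rho^{2u}\log(e+1/\rho).$$

*Proof.* The claim is trivial if $\rho\ge1$. Otherwise, symmetrize and apply Dudley's chaining bound conditionally on the pairs, stopping at supremum-norm scale $t=\rho^{2u}$. The expectation is at most a constant times

$$t\sum_i\mathbb EW_i+\mathbb E\Big(\sum_iW_i^2\Big)^{1/2}\Big(1+\int_t^1\epsilon^{-1/(2u)}\,d\epsilon\Big).$$

The integral is at most $t^{1-1/(2u)}\log(1/t)$, and $\rho\,t^{1-1/(2u)}=t$. ∎

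Appendix B also uses two standard deviation bounds (Boucheron, Lugosi and Massart, 2013, Theorems 12.5 and 6.2). Let $Y$ be the supremum in Lemma E.1. Each of the following holds with probability at least $1-e^{-x}$.

- **Bousquet's inequality.** If the pairs are i.i.d. and $W_i\le U$, then $Y\le2\,\mathbb EY+C(\rho\sqrt x+Ux)$.
- **Bounded differences.** If the weights $W_i$ are deterministic, then $Y\le\mathbb EY+C\rho\sqrt x$.
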